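\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\cls}{\mathfrak{F}(\beta,L)}

\title{Nash Equilibrium Seeking with Vanishing Average Communication Ratio: The Sharp Moment Exponent for I.I.D.\ Silent Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhai, Yuan and Su showed that consensus-based gradient play over a strongly connected digraph, with all estimates frozen during silent times, finds the Nash equilibrium if the average communication ratio is large enough. We show that the same strategy, with a constant gain, can succeed when this ratio is zero. Let the game be $\beta$-strongly monotone and $L$-Lipschitz with $\beta<L$, and let the communication cycles be i.i.d., with communication widths of finite mean. If the silent widths have a finite moment of order
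\[
p^*=\frac{\pi}{\pi+2\arcsin(\beta/L)}\in\Big(\frac12,1\Big),
\]
then there are arbitrarily small gains that give almost sure convergence in all such games. On no graph can $p^*$ be lowered: Pareto silent widths of smaller index make a quadratic game diverge at every small gain. For deterministic schedules we give a sufficient ratio that is independent of the graph and whose odds are optimal up to a constant factor. We also find the exact critical ratio in the limit of long communication widths. The thresholds are evaluated in two examples.
\end{abstract}

\noindent\textbf{Keywords:} Nash equilibrium seeking, Networked games, Intermittent communication, Average communication ratio, Heavy tails

\section{Introduction}

Energy consumers, mobile sensors and other networked agents often have to reach a Nash equilibrium without observing each other's actions. A standard method, due to Ye and Hu \cite{YH}, lets each player estimate all actions by leader-following consensus and follow its own payoff gradient at that estimate. Since networks suffer outages, it is natural to ask how little communication this method needs.

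Zhai, Yuan and Su \cite{ZYS} studied the case in which the whole network alternates between communication and silence. During silence the estimates are frozen, while the actions keep moving. Their main result \cite[Theorem 3]{ZYS} gives exponential convergence when the average communication ratio (ACR) exceeds a threshold. That threshold depends on the graph and tends to one as the gain tends to zero. He and Huang \cite{HH} proved exponential convergence of the same strategy at small gains over jointly strongly connected switching networks with a dwell time; see also \cite[Theorem 2]{Hu}. Uniformly connected networks with bounded delays are treated in \cite{Liu}. Related strategies have been analysed under attacks of bounded frequency and duration \cite{FH,Wang}, and under Markov and semi-Markov switching \cite{Fang,CQD}. For distributed stochastic approximation, Redder, Ramaswamy and Karl \cite{RRK} allow unbounded information delays. The results closest to our question have one of the following restrictions.

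\begin{itemize}
\item[1)] The gain is constant, and communication occupies a positive fraction of the time \cite{ZYS,HH,FH}.
\item[2)] The gain decreases to zero, and the age of the information is dominated by one random variable with some finite moment \cite{RRK}.
\end{itemize}

Neither case covers independent silent widths of infinite mean. The ACR is then zero, and the ages do not form a tight family. We know of no earlier convergence theorem for this strategy in that regime.

Our starting point is that a silent interval of width $\ell$ acts as one explicit gradient step. It can amplify the error only linearly in $\ell$, whereas the argument of \cite{ZYS} charges it an exponential factor. The contributions are as follows. All of them concern the unchanged strategy of \cite{ZYS}, a fixed strongly connected digraph, and strongly monotone Lipschitz games.

\begin{itemize}
\item[1)] For any schedule with ACR $\vartheta$, the condition $\beta\vartheta>\sqrt N\alpha(1-\vartheta)$ gives exponential convergence at all small gains. Here $N$ is the number of players and $\alpha$ is a Lipschitz constant of each partial gradient. For $\alpha\ge2\beta$, the right side cannot be divided by $6$. For long communication widths, the critical ratio is found exactly (Theorems \ref{t1} and \ref{t2}).
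\item[2)] For i.i.d.\ cycles under mild integrability conditions, we bound the worst-case Lyapunov exponent by an explicit expectation. The bound is attained up to a second-order error if the communication width is constant and the silent width has a regular density (Theorem \ref{t3}).
\item[3)] The main result, Theorem \ref{t4}, replaces the positive ACR by the condition $\E\ell^{p^*}<\infty$, for i.i.d.\ cycles whose communication widths have finite mean. Arbitrarily small stabilizing gains then exist, and $p^*<1$ is the least exponent with this property.
\end{itemize}

Two of our tools come from other areas. Random gradient steps have been analysed through the expected logarithm of their contraction factor by Kalousek \cite{Ka} and by Altschuler and Parrilo \cite{AP}, and Wu, Zheng, Cai and Luo \cite{WZCL} use power-law stepsizes in min-max problems. Those works are centralized, and the steps are chosen by the designer. The integral in Lemma \ref{l2}, and the way we use its sign, come from the classical $\cos\pi\rho$ theory of entire functions \cite[Chapter 3]{Bo}. The additional difficulty here is that the estimates are never exact, so nearby silent intervals interact. This interaction has to be bounded both from above and from below.

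Section \ref{s2} states the model. Section \ref{s3} proves the results, Section \ref{s4} evaluates them in two games, and Section \ref{s5} concludes.

\emph{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\one$ for the all-ones vector and $\otimes$ for the Kronecker product. The lower density of $\mathcal T\subset[0,\infty)$ is $\liminf_{t\to\infty}t^{-1}\operatorname{meas}(\mathcal T\cap[0,t])$. Differential inequalities for locally Lipschitz functions hold almost everywhere. ``Almost every solution'' refers to Lebesgue measure on initial states. The constant $C$ may change from line to line.

\section{Problem Formulation}\label{s2}

\subsection{Graph Theory}

There are $N\ge2$ players on a digraph $\mathcal G$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. Player $i$ receives from player $j$ when $a_{ij}>0$. Let $\mathcal L$ be the Laplacian and put
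\[
\mathcal H=\mathcal L\otimes I_N+\operatorname{diag}\{a_{11},a_{12},\dots,a_{NN}\}.
\]

\begin{assumption}\label{a1}
$\mathcal G$ is strongly connected.
\end{assumption}

\begin{lemma}[{cf.\ \cite[Lemma 1]{ZYS}}]\label{l1}
Under Assumption \ref{a1}, there are a symmetric $P\ge I$ and $\kappa>0$ such that $\z^\top P\mathcal H\z\ge\kappa\,\z^\top P\z$ for all $\z$.
\end{lemma}

\begin{proof}
After a permutation, $\mathcal H$ is block diagonal with blocks $\mathcal L+\operatorname{diag}\{a_{1j},\dots,a_{Nj}\}$. These are irreducibly diagonally dominant with positive diagonal. Hence $-\mathcal H$ is Hurwitz, and Lyapunov's theorem applies.
\end{proof}

\subsection{Game Theory}

Player $i$ chooses $x_i\in\mathbb R$ to maximize $f_i(\x)$. Put $F_i=-\partial f_i/\partial x_i$ and $F=(F_1,\dots,F_N)^\top$.

\begin{definition}
A profile $\x^*$ is a Nash equilibrium if $f_i(x_i,\x^*_{-i})\le f_i(\x^*)$ for all $i$ and $x_i$.
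\end{definition}

\begin{assumption}\label{a2}
For given constants $0<\beta<L$ and all $\x,\x'$,
\[
(\x-\x')^\top(F(\x)-F(\x'))\ge\beta|\x-\x'|^2,\qquad |F(\x)-F(\x')|\le L|\x-\x'|.
\]
\end{assumption}

Let $\cls$ be the class of these games. Each has a unique Nash equilibrium $\x^*$, the zero of $F$. We denote by $\alpha$ a common Lipschitz constant of the $F_i$; necessarily $\alpha\ge\beta$. The assumptions of \cite{ZYS} imply Assumption \ref{a2} with $L=\sqrt N\alpha$.

Our counterexamples are quadratic. For orthonormal $\mathbf n_1,\mathbf n_2\in\mathbb R^N$ and $\omega=\sqrt{L^2-\beta^2}$, let
\begin{equation}\label{rot}
A=\beta I+\omega(\mathbf n_1\mathbf n_2^\top-\mathbf n_2\mathbf n_1^\top),\qquad
f_i(\x)=-\frac\beta2x_i^2-x_i\sum_{j\ne i}A_{ij}x_j .
\end{equation}
Then $F(\x)=A\x$, the game lies in $\cls$, and $\beta\pm\mathrm i\omega$ are eigenvalues of $A$. When $\mathbf n_1,\mathbf n_2$ are the first two coordinate vectors, we call it the \emph{rotation game}.

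Define
\[
g(u)=\sqrt{1-2\beta u+L^2u^2},\qquad \psi=\frac\pi2+\arcsin\frac\beta L,\qquad p^*=\frac{\pi}{2\psi}.
\]

\begin{lemma}\label{l2}
There is $g_0\in(0,1]$ such that, for every game in $\cls$ and $u\ge0$,
\[
|\x-\x^*-uF(\x)|\le g(u)|\x-\x^*|,\qquad |1-g(u)|\le Lu,\qquad g(u)\ge g_0\max\{1,u\}.
\]
Moreover, for $0<p<1$,
\begin{equation}\label{mel}
J(p):=\int_0^\infty\frac{\log g(u)}{u^{1+p}}\,du=\frac{\pi L^p\cos(p\psi)}{p\sin(\pi p)},
\end{equation}
and the integral converges absolutely. Thus $J(p)$ has the sign of $p^*-p$.
\end{lemma}

\begin{proof}
The first inequality follows by expanding the square. The other two follow from $g(u)=|1+\zeta u|$, where $\zeta=-\beta+\mathrm i\omega=L\exp(\mathrm i\psi)$ is not real. For $\lambda>0$, integration by parts and Euler's beta integral give
\[
\int_0^\infty\frac{\log(1+\lambda u)}{u^{1+p}}\,du=\frac{\pi\lambda^p}{p\sin(\pi p)} .
\]
Both sides are analytic in $\lambda\in\mathbb C\setminus(-\infty,0]$. Put $\lambda=\zeta$ and take real parts.
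\end{proof}

\subsection{Intermittent Communication}

A schedule is a sequence $0=t_0<s_0\le t_1<s_1\le\cdots$ tending to infinity. The $m$-th cycle consists of the communication time $[t_m,s_m)$ and the silent time $[s_m,t_{m+1})$. Their widths are $\theta_m$ and $\ell_m$. Let $\sigma(t)$ be the indicator of communication and $\M(t,s)=\int_s^t\sigma$.

\begin{definition}
The ACR is $\vartheta=\liminf_{t\to\infty}\M(t,0)/t$. For $K,R>0$, let
\[
\mathcal T_{K,R}=\{t\ge R:\M(t,t-R)\ge K\}.
\]
The effective ratio is $\hat\vartheta=\inf_K\sup_R\,(\text{lower density of }\mathcal T_{K,R})$.
\end{definition}

\begin{lemma}\label{l3}
Every schedule satisfies $\hat\vartheta\ge\vartheta$.
\end{lemma}

\begin{proof}
Fix an integer $j\ge1$. If $[jR,(j+1)R]\setminus\mathcal T_{K,R}$ is nonempty, its supremum $\tau$ satisfies $\M(\tau,jR)\le\M(\tau,\tau-R)\le K$. So this set contains at most $K$ units of communication time. Summing over $j$ shows that $\mathcal T_{K,R}$ has lower density at least $\vartheta-K/R$. Let $R\to\infty$.
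\end{proof}

\begin{remark}\label{r1}
Definition 2 of \cite{ZYS} asks for $\M(t,s)\ge\vartheta(t-s)$. This cannot hold inside a silent interval, and the proof there uses it only with $s=0$, a case covered by our definition. The other usual reading is $\M(t,s)\ge\vartheta_0(t-s)-T_0$ for all $s<t$. It gives $\hat\vartheta=1$ for every $\vartheta_0>0$.
\end{remark}

For random schedules we use two further assumptions. The second is needed only for lower bounds.

\begin{assumption}\label{a3}
The pairs $(\theta_m,\ell_m)$ are independent copies of a pair $(\theta,\ell)$ with $\theta>0$, $\E\theta<\infty$ and $\E\log(1+\ell)<\infty$. The variables $\theta$ and $\ell$ may be dependent.
\end{assumption}

\begin{assumption}\label{a4}
The width $\theta$ is constant. For some $C_0,T_0>0$, the law of $\ell$ has on $(T_0,\infty)$ a density that is at most $C_0\,\Pb(\ell>t)/t$ at each $t$.
\end{assumption}

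With constant $\theta$, both assumptions hold for the Pareto law of index $p>0$, given by $\Pb(\ell>t)=t^{-p}$ for $t\ge1$. Under Assumption \ref{a3}, if $\E\ell=\infty$, then $\M(t,0)/t\to0$ almost surely by the law of large numbers.

\section{Main Results}\label{s3}

We treat deterministic schedules first, then the Lyapunov exponent of random schedules, and finally the case of vanishing ACR. The strategy of \cite{ZYS}, with gain $\epsilon>0$, is
\begin{equation}\label{law}
\dot x_i=-\epsilon F_i(\y_i),\qquad
\dot y_{ij}=-\sigma(t)\Big(\sum_{k=1}^Na_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big),
\end{equation}
where $\y_i=(y_{i1},\dots,y_{iN})^\top$ is the estimate held by player $i$.

\begin{remark}
In \cite{ZYS}, player $i$ has gain $\epsilon\bar k_i$. Let $\bar K=\operatorname{diag}\{\bar k_i\}$. The substitution $\x=\bar K^{1/2}\tilde\x$, $\y_i=\bar K^{1/2}\tilde\y_i$ gives \eqref{law} for the payoffs $f_i(\bar K^{1/2}\tilde\x)$. Our results therefore apply, with the constants of the rescaled game.
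\end{remark}

Let $\y$ stack the $\y_i$, and put
\[
\e=\x-\x^*,\quad \z=\y-\one\otimes\x,\quad \xi=(\e,\z),\quad r=|\e|,\quad w=(\z^\top P\z)^{1/2}.
\]
With $\mathbf F(\y)=(F_i(\y_i))_{i}$, the error system is
\begin{equation}\label{err}
\dot\e=-\epsilon\mathbf F(\y),\qquad \dot\z=-\sigma(t)\mathcal H\z-\one\otimes\dot\e .
\end{equation}
We use the abbreviations
\[
c=L\sqrt{N\|P\|},\qquad b=c/g_0,\qquad \bar\epsilon=4c\epsilon/\kappa,\qquad u_m=\epsilon\ell_m,\qquad v_m=\min\{1,u_m\}.
\]
Note that $\beta<L\le c\le b$. We have $|\mathbf F(\y)-F(\x)|\le\min\{\alpha,L\}|\z|$ and $|F(\x)|\le Lr$. So Lemma \ref{l1} gives, during communication,
\begin{equation}\label{com}
\dot r\le-\epsilon\beta r+\epsilon cw,\qquad \dot w\le-\kappa w+\epsilon c(r+w).
\end{equation}
During silence, $\mathbf F(\y)$ is constant. Consider a silent interval of width $u/\epsilon$ and put $v=\min\{1,u\}$. By Lemma \ref{l2}, the values $r^+,w^+$ at its end satisfy
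\begin{equation}\label{sil}
r^+\le g(u)r+cuw,\qquad w^+\le w+cu(r+w),\qquad\text{and}\quad cu\le bv\,g(u).
\end{equation}

The next lemma separates the effect of each cycle from its interaction $\Delta_m$ with earlier cycles.

\begin{lemma}\label{l4}
Let Assumptions \ref{a1} and \ref{a2} hold. Define $d_0=1$, $d_{m+1}=d_m\exp(-\kappa\theta_m)+2bv_m$ and
\[
\Delta_m=c\epsilon\big(\bar\epsilon\theta_m+d_m\min\{\theta_m,1/\kappa\}\big)+bv_m\big(\bar\epsilon+d_m\exp(-\kappa\theta_m)\big).
\]
For every schedule and every $\epsilon>0$,
\begin{equation}\label{master}
|\xi(t_n)|\le\|P\|^{1/2}(1+\bar\epsilon+d_n)\,|\xi(0)|\exp\Big\{\sum_{m<n}\big(-\epsilon\beta\theta_m+\log g(u_m)+\Delta_m\big)\Big\}.
\end{equation}
The same bound holds at any time $t$ if the last cycle is truncated at $t$.
\end{lemma}

\begin{proof}
We construct $V$ with $r(t_m)\le V(t_m)$ and $w(t_m)\le(\bar\epsilon+d_m)V(t_m)$, starting from $V(0)=\max\{r(0),w(0)\}$.

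On $[t_m,s_m]$, let $\rho(t)=\bar\epsilon+d_m\exp(-\kappa(t-t_m))$ and $\dot V=\epsilon(c\rho-\beta)V$. Since $\dot\rho=-\kappa\rho+4c\epsilon$,
\[
\frac{d}{dt}(\rho V)\ge-\kappa\rho V+\epsilon c(4+\rho^2-\rho)V\ge-\kappa\rho V+\epsilon c(V+\rho V).
\]
Thus $(V,\rho V)$ is a supersolution of the linear system in \eqref{com}, whose off-diagonal coefficients are nonnegative. By comparison, $r\le V$ and $w\le\rho V$ on $[t_m,s_m]$.

For the silent interval write $\rho=\rho(s_m)$, $u=u_m$, $g=g(u)$, and set $V(t_{m+1})=(g+cu\rho)V(s_m)$. By \eqref{sil}, $r^+\le V(t_{m+1})$ and $w^+\le(\rho+cu+cu\rho)V(s_m)$. Since $1-g\le cu$,
\[
\rho+cu+cu\rho-\rho(g+cu\rho)\le cu(1+2\rho-\rho^2)\le2cu\le2bv_mg .
\]
Hence $w^+\le(\rho+2bv_m)V(t_{m+1})=(\bar\epsilon+d_{m+1})V(t_{m+1})$, which completes the induction.

Finally, $g+cu\rho\le g\exp(bv_m\rho)$. Together with the integral of $\dot V/V$ over $[t_m,s_m]$, this gives \eqref{master}. The argument applies equally to a truncated cycle.
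\end{proof}

\subsection{Aperiodically Intermittent Communication with Positive Ratio}

The first theorem places no restriction on the individual widths.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let
\[
0<\mu<\beta\hat\vartheta-\sqrt N\alpha(1-\hat\vartheta).
\]
For every sufficiently small $\epsilon>0$ there is $C$ such that all solutions of \eqref{law} satisfy $|\xi(t)|\le C|\xi(0)|\exp(-\epsilon\mu t)$ for $t\ge0$. Such a $\mu$ exists whenever $\vartheta>\sqrt N\alpha/(\beta+\sqrt N\alpha)$.
\end{theorem}

\begin{proof}
Assume $\xi(0)\ne0$. Put $\bar L=\sqrt N\alpha$ and
\[
Y_j=\max\Big\{|x_j-x_j^*|,\ \max_i|y_{ij}-x_j^*|\Big\},\qquad Y=\Big(\sum_jY_j^2\Big)^{1/2}.
\]
Then $r\le Y\le r+|\z|$, $|\z|\le2\sqrt NY$ and $|\dot x_j|\le\epsilon\alpha Y$. If $\pm(y_{ij}-x_j^*)$ attains the maximum $Y_j$, its derivative is nonpositive by \eqref{law}. Hence $\dot Y_j\le\epsilon\alpha Y$, and in both modes
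\begin{equation}\label{growth}
\dot Y\le\epsilon\bar LY,\qquad|\dot\e|\le\epsilon\bar LY .
\end{equation}
Apply variation of constants to \eqref{err} on $[t-R,t]$. By Lemma \ref{l1}, there is $C_1$, independent of $K,R,\epsilon$, such that
\begin{equation}\label{fresh}
|\z(t)|\le C_1\big(\exp(-\kappa K)+\epsilon R\big)\max_{[t-R,t]}Y,\qquad t\in\mathcal T_{K,R}.
\end{equation}

Choose $\delta\in(0,1/2)$ so small that
\[
(\beta-\alpha\delta)(\hat\vartheta-\delta)-\frac{\bar L}{1-\delta}(1-\hat\vartheta+\delta)>\mu .
\]
Choose $K$ with $16C_1\exp(-\kappa K)<\delta$, and then $R$ such that $\mathcal T=\mathcal T_{K,R}$ has lower density above $\hat\vartheta-\delta$. Let $\epsilon$ satisfy $16C_1\epsilon R<\delta$ and $2\bar L\epsilon R\le\log2$. Set $h=-(\beta-\alpha\delta)$ on $\mathcal T$ and $h=\bar L/(1-\delta)$ elsewhere, so that $|h|\le2\bar L$. Define
\[
W=\max\{r,(1-\delta)Y\},\qquad U(t)=W(0)\exp\Big(\epsilon\int_0^th\Big).
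\]
Then $W\le Y\le2W$. We claim that $W\le U$.

Work on the maximal initial interval on which $W<2U$. For $t\notin\mathcal T$, \eqref{growth} gives $\dot W\le\epsilon hW$. For $t\in\mathcal T$, we have $Y\le8U(t)$ on $[t-R,t]$, so \eqref{fresh} gives $|\z(t)|<\delta U(t)$. If in addition $W(t)\ge U(t)$, then $|\z|<\delta W\le\delta Y$, and hence $r>(1-\delta)Y$. In that case $W=r$ near $t$, and
\[
\dot W\le-\epsilon\beta r+\epsilon\alpha|\z|\le\epsilon hW .
\]
So $W/U$ has nonpositive derivative almost everywhere on the set where it is at least $1$. Therefore $W\le U$ on the interval, and the interval is $[0,\infty)$. By the choice of $\delta$ and $R$, we have $\int_0^th\le C-\mu t$, which proves the estimate. The last assertion follows from Lemma \ref{l3}.
\end{proof}

\begin{remark}
The condition in \cite[Theorem 3]{ZYS} is $\vartheta/(1-\vartheta)>\mu_2/\mu_1$. In the notation of that paper, its argument yields $\mu_1=\lambda_{\min}(\Gamma_1)/\eta_2$ and $\mu_2=\lambda_{\max}(\Gamma_2)/\eta_1$. Take $\bar k_i=1$ and $\bar V$ proportional to $|\e|^2$. The diagonal entries of $\Gamma_1,\Gamma_2$ then give $\mu_1\le2\epsilon\beta$ and $\mu_2\ge\max\{2\epsilon\sqrt N\alpha,\ \mu_1/\sqrt\epsilon\}$. So that condition implies ours, and it also forces $\vartheta\to1$ as $\epsilon\to0$. By Remark \ref{r1}, Theorem \ref{t1} also recovers the exponential convergence of \cite{HH} when all links switch together.
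\end{remark}

A positive threshold cannot be avoided if only the ACR is known. Define
\[
\nu=\max_{u>0}\frac{\log g(u)}{u}>0,\qquad \vartheta^*=\frac{\nu}{\beta+\nu}.
\]

\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold and $\vartheta_0\in(0,1)$.
\begin{itemize}
\item[1)] If $\vartheta_0>\vartheta^*$, there are $\underline\theta,\epsilon^*>0$ with the following property. For all $\epsilon\in(0,\epsilon^*)$, all games in $\cls$, and all schedules with $\vartheta\ge\vartheta_0$ and $\inf_m\theta_m\ge\underline\theta$, every solution $\xi(t)$ tends to zero exponentially.
\item[2)] If $\vartheta_0<\vartheta^*$, then for every $\underline\theta>0$ there is one schedule, with $\inf_m\theta_m\ge\underline\theta$ and $\M(t,0)\ge\vartheta_0t$ for all $t$, that has the following property. In each game \eqref{rot}, for all sufficiently small $\epsilon$, almost every solution is unbounded.
\end{itemize}
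\end{theorem}

\begin{proof}
1) Let $\epsilon\le1$ and $\chi=\exp(-\kappa\underline\theta)\le1/2$, and apply Lemma \ref{l4} at time $t$. Over the cycles begun by that time, $\sum v_m\le\epsilon t$. Complete cycles satisfy $d_{m+1}\le d_m/2+2bv_m$, so $d_m\le1+4b$ and $\sum d_m\le2+4b\epsilon t$. A truncated cycle has $v_m=0$ unless its communication time is complete. Hence $\sum\Delta_m\le C+C(\epsilon+\chi)\epsilon t$. Since $\log g(u)\le\nu u$,
\[
|\xi(t)|\le C|\xi(0)|\exp\big\{-\epsilon\big[(\beta+\nu)\M(t,0)-\nu t-C(\epsilon+\chi)t\big]\big\},
\]
where $C$ depends only on $\mathcal G,\beta,L$. Choose $\epsilon^*$ and $\underline\theta$ so that $C(\epsilon^*+\chi)<(\beta+\nu)\vartheta_0-\nu$.

2) Let $u$ attain the maximum $\nu$, and put $h=u\vartheta_0/(1-\vartheta_0)$. Then $g(u)\exp(-\beta h)>1$. Consider one cycle of integer length $T=\lceil(h+u)/\epsilon\rceil$, with $\theta=\vartheta_0T$ and $\ell=(1-\vartheta_0)T$. As $\epsilon\to0$, we have $\epsilon\theta\to h$ and $\epsilon\ell\to u$.

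Fix an initial state. By \eqref{com}, $r+w$ is bounded on $[0,\theta]$ uniformly in small $\epsilon$, and so $w(t)\le w(0)\exp(-\kappa t)+O(\epsilon)$. Thus $w(\theta)\to0$ and $\epsilon\int_0^\theta w\to0$, which gives $\e(\theta)\to\exp(-hA)\e(0)$. The transition matrix of the cycle therefore tends to
\[
\begin{pmatrix}(I-uA)\exp(-hA)&0\\ u\,\one\otimes A\exp(-hA)&0\end{pmatrix}.
\]
This limit has an eigenvalue of modulus $g(u)\exp(-\beta h)>1$. So for all small $\epsilon$, the transition matrix has spectral radius $\lambda_\epsilon>1$.

To obtain a single schedule, let $T_1,T_2,\dots$ list every integer greater than $\underline\theta/\vartheta_0$ infinitely often. The $k$-th phase starts at time $\tau_k$ and consists of $n_k=k(1+\tau_k)$ cycles of length $T_k$, each with communication width $\vartheta_0T_k$. Every cycle starts with communication, so $\M(t,0)\ge\vartheta_0t$. Fix a small $\epsilon$. The inverse of the transition matrix over $[0,\tau_k]$ has norm at most $\exp(C\tau_k)$. When $T_k=T$, the transition matrix over $[0,\tau_{k+1}]$ thus has norm at least $\lambda_\epsilon^{n_k}\exp(-C\tau_k)$, which is unbounded in $k$. Hence the initial states with bounded solutions form a proper subspace.
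\end{proof}

\begin{remark}
Let $\alpha\ge2\beta$. In \eqref{rot}, take $\omega^2=N(\alpha^2-\beta^2)/2$, and let $\mathbf n_1,\mathbf n_2$ have entries $\sqrt{2/N}\cos(\pi j/N)$ and $\sqrt{2/N}\sin(\pi j/N)$, $j=1,\dots,N$. Every row of $A$ then has norm $\alpha$, and $L\ge\sqrt{3N/8}\,\alpha$. Since $g(4/L)\ge3$, we get $\nu\ge(L/4)\log3>\sqrt N\alpha/6$. So on every graph, Theorem \ref{t1} becomes false if $\sqrt N\alpha$ is replaced by $\sqrt N\alpha/6$.
\end{remark}

\subsection{Randomly Intermittent Communication}

Under Assumption \ref{a3}, define
\[
\Lambda(\epsilon)=\E\log g(\epsilon\ell)-\epsilon\beta\,\E\theta,\qquad q(\epsilon)=\epsilon+\E\log(1+\epsilon\ell).
\]
Then $q(\epsilon)\to0$ as $\epsilon\to0$, and $\E v_m\le q(\epsilon)/\log2$. The worst-case Lyapunov exponent per cycle is
\[
\gamma(\epsilon)=\limsup_{n\to\infty}\frac1n\log\sup\frac{|\xi(t)|}{|\xi(0)|},
\]
where the supremum is over $t\in[t_n,t_{n+1}]$, all games in $\cls$ and all $\xi(0)\ne0$.

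\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a3} hold. There is $C_*$, depending only on $\mathcal G,\beta,L$ and the law of $(\theta,\ell)$, with the following properties.
\begin{itemize}
\item[1)] For every $\epsilon>0$, almost surely $\gamma(\epsilon)\le\Lambda(\epsilon)+C_*q(\epsilon)^2$.
\item[2)] Let Assumption \ref{a4} also hold and let $\epsilon$ be sufficiently small. Almost surely, almost every solution in the rotation game satisfies
\[
\liminf_{n\to\infty}\frac1n\log|\xi(t_n)|\ge\Lambda(\epsilon)-C_*q(\epsilon)^2 .
\]
In particular, $|\gamma(\epsilon)-\Lambda(\epsilon)|\le C_*q(\epsilon)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $q=q(\epsilon)$. The constants $C$ below do not depend on $\epsilon$, $m$ or $n$.

1) In Lemma \ref{l4} we have $\Delta_m\le\Delta_m':=b(\epsilon\theta_m+v_m)(\bar\epsilon+d_m)$. Extend the i.i.d.\ sequence to negative indices and put
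\[
\bar d_m=2b\sum_{k=-\infty}^{m-1}v_k\exp\Big(-\kappa\sum_{k<j<m}\theta_j\Big),\qquad
d_m^0=\exp\Big(-\kappa\sum_{0\le j<m}\theta_j\Big).
\]
Then $d_m\le\bar d_m+d_m^0$, and both terms are independent of $(\theta_m,\ell_m)$. With $\chi=\E\exp(-\kappa\theta)<1$,
\[
\E\bar d_m=\frac{2b\,\E v_0}{1-\chi}\le Cq,\qquad \E d_m^0=\chi^m .
\]
The series $\sum_m(\epsilon\theta_m+v_m)d_m^0$ has finite expectation, so it converges almost surely. The sequence $(\epsilon\theta_m+v_m)(\bar\epsilon+\bar d_m)$ is stationary and ergodic, with mean at most $Cq^2$. By Birkhoff's theorem, almost surely
\[
\limsup_{n\to\infty}\frac1n\sum_{m<n}\Delta_m'\le Cq^2,\qquad \Delta_n'=o(n).
\]
The averages of the other terms in the exponent of \eqref{master} converge to $\Lambda(\epsilon)$. A truncated $n$-th cycle adds at most $\log(1+Lu_n)+\Delta_n'=o(n)$ to the exponent, and the prefactor is $O(n)$. None of these bounds depends on the game or the initial state. This proves 1).

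2) We delete the silent intervals that interact strongly with the past, bound the resulting solution from below, and then restore the deleted intervals.

\emph{Step 1: deletion.} Put $\chi=\exp(-\kappa\theta/2)$, $\bar\chi=(1+\chi)/2$ and $\delta=(1-\chi)/(8b)$. Starting from $\rho_0=\bar\epsilon$, define recursively
\begin{equation}\label{del}
\mathcal D_m=\{v_m\rho_m>\delta\},\quad
\tilde u_m=u_m1_{\mathcal D_m^c},\quad
\tilde v_m=v_m1_{\mathcal D_m^c},\quad
\rho_{m+1}=\bar\chi\rho_m+\bar\epsilon+4b\tilde v_m .
\end{equation}
For small $\epsilon$,
\[
\bar\epsilon\le\rho_m\le\frac{\bar\epsilon+4b}{1-\bar\chi}<\frac1{\bar\epsilon},\qquad \E\rho_m\le Cq .
\]
The variable $\rho_m$ is independent of $\ell_m$, and $\mathcal D_m\subset\{\rho_m>\delta\}$. Markov's inequality therefore gives
\begin{equation}\label{rare}
\Pb(\mathcal D_m)\le Cq^2,\qquad
\E\big[1_{\mathcal D_m}\log g(u_m)\big]\le\Pb(\rho_m>\delta)\,\E\log(1+Lu_m)\le Cq^2 .
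\end{equation}

\emph{Step 2: the modified schedule.} Use the silent widths $\tilde u_m/\epsilon$. In the rotation game, the subspace on which $x_j=y_{ij}=0$ for all $i$ and all $j\ge3$ is invariant. Start in it with $r=1$ and $w=0$. On this subspace, $\e^\top A\e=\beta r^2$ and $|\e-uA\e|=g(u)r$. So, in addition to \eqref{com} and \eqref{sil},
\begin{equation}\label{low}
\dot r\ge-\epsilon\beta r-\epsilon cw,\qquad r^+\ge g(u)r-cuw .
\end{equation}
We show by induction that $r(t_m)>0$ and that $\varrho=w/r$ satisfies $\varrho(t_m)\le\rho_m$.

During communication, as long as $\varrho<1/\bar\epsilon$, the function $r$ stays positive and
\[
\dot\varrho\le-\kappa\varrho+\epsilon c(1+\varrho)^2\le-\kappa\varrho+\frac{\kappa\bar\epsilon}2(1+\varrho^2)\le-\frac\kappa2(\varrho-\bar\epsilon).
\]
Hence $\varrho\le\rho_m$ on $[t_m,s_m]$, and $\varrho(s_m)\le\chi\rho_m+\bar\epsilon$.

For the silent interval write $\varrho=\varrho(s_m)$, $u=\tilde u_m$ and $v=\tilde v_m$. By construction, $bv\varrho\le b\delta\le1/2$. Thus $r^+\ge g(u)(1-bv\varrho)r>0$, and
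\[
\varrho^+-\varrho\le\frac{\varrho+cu(1+\varrho)}{g(u)-cu\varrho}-\varrho
\le\frac{cu(1+\varrho)^2}{g(u)/2}\le4bv+4b\delta\rho_m .
\]
Since $\chi+4b\delta=\bar\chi$, we get $\varrho^+\le\rho_{m+1}$, which completes the induction.

The same estimates, with $\log(1-s)\ge-2s$ on $[0,1/2]$, give
\[
\log\frac{r(t_{m+1})}{r(t_m)}\ge-\epsilon\beta\theta+\log g(\tilde u_m)-(c\epsilon\theta+2bv_m)\rho_m .
\]
Let $\Phi_n$ and $\tilde\Phi_n$ be the transition matrices over $n$ cycles of the original and modified schedules. Taking expectations and using \eqref{rare} and $g(0)=1$, we obtain
\begin{equation}\label{thin}
\E\log\|\tilde\Phi_n\|\ge n\big(\Lambda(\epsilon)-Cq^2\big).
\end{equation}

\emph{Step 3: restoration.} A silent interval has transition matrix $I+u_mD$, where $D\xi=(-\mathbf F(\y),\one\otimes\mathbf F(\y))$ and $D^2=0$. So $\Phi_n$ is invertible and affine in each $\ell_m$, and $\log\|\Phi_n\|$ and $\log\|\tilde\Phi_n\|$ are integrable.

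Fix $\mathcal I\subset\{0,\dots,n-1\}$ and the values $\ell_m$ for $m\notin\mathcal I$. Compute the $\rho_m$ from \eqref{del} with deletions exactly in $\mathcal I$. They do not involve the widths $\ell_m$, $m\in\mathcal I$. The event that $\mathcal I$ is the deleted set is therefore either empty or equal to $\bigcap_{m\in\mathcal I}\{\ell_m>\delta/(\epsilon\rho_m)\}$. Consequently, given the deleted set and the retained widths, the deleted widths are independent. Each has the law of $\ell$ conditioned to exceed its threshold. The $\rho_m$ are uniformly bounded, so all thresholds exceed $T_0$ when $\epsilon$ is small. By Assumption \ref{a4}, each conditional law has density at most $C_0/t$.

Restore the deleted widths one at a time. At each stage the product changes from some $B_0\ne0$ to $B_0+\ell_mB_1$, where $B_0,B_1$ are conditionally independent of $\ell_m$. Testing against the leading singular vectors of $B_0$ gives
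\[
\|B_0+\ell_mB_1\|\ge\|B_0\|\,|1-a\ell_m|
\]
for a real number $a$ determined by $B_0,B_1$. If $a\le0$, the logarithm of the last factor is nonnegative. If $a>0$, its conditional expectation is at least
\[
C_0\int_0^{2/a}\log|1-at|\,\frac{dt}t=C_0\int_0^2\log|1-s|\,\frac{ds}s>-\infty ,
\]
and this bound does not depend on $a$. By \eqref{rare} and \eqref{thin},
\[
\E\log\|\Phi_n\|\ge\E\log\|\tilde\Phi_n\|-C\sum_{m<n}\Pb(\mathcal D_m)\ge n\big(\Lambda(\epsilon)-Cq^2\big).
\]

\emph{Step 4: individual solutions.} The Furstenberg--Kesten theorem \cite{FK} states that, for products of i.i.d.\ matrices with $\E\log^+\|\Phi_1\|<\infty$, the sequence $n^{-1}\log\|\Phi_n\|$ converges almost surely to $\lim n^{-1}\E\log\|\Phi_n\|$. Fix a realization on which this holds. Let $\zeta_n$ be a leading right singular vector of $\Phi_n$, so that $|\Phi_n\xi|\ge\|\Phi_n\|\,|\zeta_n^\top\xi|$. In any ball, the set $\{\xi:|\zeta_n^\top\xi|<n^{-2}\}$ has measure $O(n^{-2})$. By the Borel--Cantelli lemma, almost every $\xi$ lies in only finitely many of these sets. This proves 2).
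\end{proof}

\subsection{Intermittent Communication with Vanishing Average Communication Ratio}

Call a gain $\epsilon$ \emph{stabilizing} if there is $\mu>0$ such that, almost surely, for some finite random constant $C$,
\[
|\xi(t)|\le C|\xi(0)|\exp\big(-\mu\M(t,0)\big)
\]
for all $t\ge0$, all initial states and all games in $\cls$. Call it \emph{destabilizing} if, almost surely, almost every solution in the rotation game is unbounded. We say that $\ell$ has \emph{tail index} $p$ if $S(t)=\Pb(\ell>t)$ is positive and $S(ut)/S(t)\to u^{-p}$ as $t\to\infty$, for every $u>0$.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a3} hold, let $0<\beta<L$, and let $p^*=\pi/(\pi+2\arcsin(\beta/L))$.
\begin{itemize}
\item[1)] If $\E\ell^{p^*}<\infty$, then every interval $(0,\eta)$ contains a set of stabilizing gains of positive measure. For each such gain, $|\xi(t)|=o(\exp(-t^{p^*}))$ almost surely.
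\item[2)] If $\E\ell<\infty$, or if $\ell$ has tail index $p\in(p^*,1)$, then every sufficiently small gain is stabilizing.
\item[3)] If Assumption \ref{a4} holds and $\ell$ has tail index $p\in(0,p^*)$, then every sufficiently small gain is destabilizing.
\item[4)] If Assumption \ref{a4} holds and $\E\ell^p=\infty$ for some $p\in(0,p^*)$, then there are arbitrarily small destabilizing gains.
\end{itemize}
In particular, on every strongly connected digraph, $p^*$ is the least exponent for which a finite moment of $\ell$ guarantees arbitrarily small stabilizing gains.
\end{theorem}

\begin{proof}
Almost surely, $\M(t,0)/n\to\E\theta$ uniformly over $t\in[t_n,t_{n+1}]$. By Theorem \ref{t3}, a gain is therefore stabilizing if $\Lambda<-C_*q^2$. Under Assumption \ref{a4}, a small gain is destabilizing if $\Lambda>C_*q^2$.

1) The function $\log g$ is negative on $(0,2\beta/L^2)$ and positive afterwards, and $J(p^*)=0$. Hence $\int_0^s\log g(u)\,u^{-1-p^*}du\le0$ for every $s\ge0$. Since \eqref{mel} converges absolutely and $\E\ell^{p^*}<\infty$, Fubini's theorem gives, for every $\eta>0$,
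\[
\int_0^\eta\frac{\E\log g(\epsilon\ell)}{\epsilon^{1+p^*}}\,d\epsilon
=\E\Big[\ell^{p^*}\int_0^{\eta\ell}\frac{\log g(u)}{u^{1+p^*}}\,du\Big]\le0 .
\]
So $\E\log g(\epsilon\ell)\le0$ on a subset of $(0,\eta)$ of positive measure. On that subset, $\Lambda(\epsilon)\le-\epsilon\beta\,\E\theta$.

The inequality $\log(1+u)\le u^{p^*}/p^*$ gives $q(\epsilon)=O(\epsilon^{p^*})$. Since $p^*>1/2$, we have $q(\epsilon)^2=o(\epsilon)$. All gains in the subset are thus stabilizing once $\eta$ is small.

By the Marcinkiewicz--Zygmund law, partial sums of i.i.d.\ variables with a finite moment of order $p^*<1$ are almost surely $o(n^{1/p^*})$. Applied to $t_{n+1}$, this gives $\M(t,0)/t^{p^*}\to\infty$, and hence the stated rate.

2) and 3) If $\E\ell<\infty$, then $q=O(\epsilon)$. Since $|\log g(u)|\le Cu$, dominated convergence gives $\Lambda(\epsilon)/\epsilon\to-\beta\,\E(\theta+\ell)<0$. So all small gains are stabilizing.

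Now let $\ell$ have tail index $p\in(0,1)$. Let $h(u)$ be $\log g(u)$ or $\log(1+u)$. Then $h(0)=0$, $|h'(u)|\le C/(1+u)$ and
\[
\frac{\E h(\epsilon\ell)}{S(1/\epsilon)}=\int_0^\infty h'(u)\frac{S(u/\epsilon)}{S(1/\epsilon)}\,du .
\]
Fix $0<\delta<\min\{p,1-p\}$. Potter's bound \cite[Theorem 1.5.6]{BGT} provides $T$ such that the ratio in the integrand is at most $2\max\{u^{-p-\delta},u^{-p+\delta}\}$ whenever $u/\epsilon\ge T$ and $1/\epsilon\ge T$. The range $u<T\epsilon$ contributes $O(\epsilon/S(1/\epsilon))$, which tends to zero because $p<1$. By dominated convergence and integration by parts, the integral tends to $p\int_0^\infty h(u)u^{-1-p}du$. Thus
\begin{equation}\label{asy}
\Lambda(\epsilon)=\Big(\frac{\pi L^p\cos(p\psi)}{\sin(\pi p)}+o(1)\Big)S(1/\epsilon),\qquad q(\epsilon)^2=O\big(S(1/\epsilon)^2\big).
\end{equation}
The leading coefficient has the sign of $p^*-p$, which proves both parts.

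4) Since $J(p)>0$, there is $\delta\in(0,1)$ such that $\varphi(u)=\log g(u)-\delta\log(1+u)$ satisfies $G(0)>0$, where
\[
G(s)=\int_s^\infty\varphi(u)\,u^{-1-p}\,du .
\]
The function $g(u)-(1+u)^\delta$ is convex, vanishes at $0$ with negative slope, and tends to infinity. So $\varphi$ is first negative and then positive, and hence $G>0$ on $[0,\infty)$. Also $s^pG(s)\le C(1+\log(1+s))$, because $\varphi(u)\le\log(1+Lu)$.

Suppose that no gain in $(0,\eta)$ is destabilizing. After decreasing $\eta$, we have $\Lambda\le C_*q^2\le\delta q$ on $(0,\eta)$. This means that $\E\varphi(\epsilon\ell)\le(\beta\theta+\delta)\epsilon$. Multiply by $\epsilon^{-1-p}$ and integrate over $(\eta',\eta)$ to get
\[
\E[\ell^pG(\eta'\ell)]\le\E[\ell^pG(\eta\ell)]+(\beta\theta+\delta)\frac{\eta^{1-p}}{1-p}.
\]
The right side is finite by Assumption \ref{a3}. Letting $\eta'\to0$, Fatou's lemma gives $G(0)\,\E\ell^p<\infty$, a contradiction.

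Finally, let $0<p'<p^*$. Take a constant $\theta$ and a Pareto law of index $p\in(p',p^*)$. Then $\E\ell^{p'}<\infty$, and by 3) no sufficiently small gain is stabilizing.
\end{proof}

\begin{remark}
Under Assumption \ref{a4}, with tail index $p\in(0,1)\setminus\{p^*\}$, Theorem \ref{t3} and \eqref{asy} give the worst-case rate with its constant:
\begin{equation}\label{rate}
\gamma(\epsilon)\sim\frac{\pi L^p\cos(p\psi)}{\sin(\pi p)}\,\Pb(\ell>1/\epsilon),\qquad\epsilon\to0 .
\end{equation}
The graph and the communication width enter only the lower-order terms.
\end{remark}

\begin{remark}
The negative results concern the strategy \eqref{law}, not all strategies. If the players also halt their actions during silence, a change of time gives the system of \cite{YH}. At small gains, that system converges whenever $\M(t,0)\to\infty$, with an exponent of order $\epsilon$ per cycle. For tail index $p\in(p^*,1)$, the strategy \eqref{law} contracts faster at the same small gain, since $\Pb(\ell>1/\epsilon)/\epsilon\to\infty$.
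\end{remark}

\section{Numerical Examples}\label{s4}

The values below are evaluations of the formulas in Section \ref{s3}, not simulation results. They apply to every strongly connected digraph.

\subsection{Electrical Energy Consumption Game}

In the five-player game of \cite[Section 4.1]{ZYS}, the Jacobian of $F$ is $2.1I+0.1\,\mathbf 1_5\mathbf 1_5^\top$. Thus $\beta=2.1$, $L=2.6$ and $\alpha=\sqrt{4.88}$. By Theorem \ref{t1}, any schedule with ACR above $0.702$ gives exponential convergence at all small gains.

The critical exponent of the class $\mathfrak F(2.1,2.6)$ is $p^*\approx0.626$. Take any constant communication width, and Pareto silent widths of index $0.7$. The ACR is then zero almost surely, yet Theorem \ref{t4} gives convergence at every small gain.

\subsection{Rotation Game}

Let $\beta=1$ and $L=2$. Then $\nu\approx0.652$ and $\vartheta^*\approx0.395$. By Theorem \ref{t2}, there is a schedule that communicates at least $39\%$ of the time and makes the rotation game diverge at every small gain.

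On the other hand, $\psi=2\pi/3$ and $p^*=3/4$. For a constant communication width and Pareto silent widths of index $p$, formula \eqref{rate} gives the following values. All four schedules have ACR zero.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & $0.6$ & $0.7$ & $0.8$ & $0.9$\\ \hline
$\lim_{\epsilon\to0}\gamma(\epsilon)/(L\epsilon)^p$ & $1.02$ & $0.41$ & $-0.56$ & $-3.14$\\ \hline
Small gains & destabilizing & destabilizing & stabilizing & stabilizing\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}\label{s5}

The strategy \eqref{law} does not need a positive average communication ratio. For i.i.d.\ cycles with communication widths of finite mean, a finite moment of order $\pi/(\pi+2\arcsin(\beta/L))$ of the silent width guarantees arbitrarily small stabilizing gains, and no lower order does. For deterministic schedules, the critical ratio is determined exactly in the limit of long communication widths. For arbitrary widths and $\alpha\ge2\beta$, its odds are determined within a factor of $6$. The exact constant in that case remains open, as does the critical moment when links fail independently of one another.

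\end{document}
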